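\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{A Sharp Threshold for Recovering Most Spikes of a Random Positive Signal on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ positive Diracs on the sphere $\Sp^d$, $d\ge2$, observed through their $D$ spherical harmonic coefficients of degree at most $N$. The locations are independent and uniform, and the amplitudes are independent with a bounded density supported in a compact subset of $(0,\infty)$. There is no grid and no separation condition. Let $M/D\to\lambda$. If $\lambda<1/(d+1)$, then with probability close to one, every nonnegative $M$-sparse signal that fits the data has a mean error per spike that tends to zero with the relative noise level, uniformly in large $N$. For each fixed accuracy, and with $M$ known, an estimate of that accuracy can be computed in $O(D^2)$ operations. If $\lambda>1/(d+1)$ and the amplitude density has finite Fisher information, then the mean error of every estimator stays above a positive constant as $N\to\infty$, however small the fixed noise level. On $\Sp^2$ the threshold is one spike per three measurements, whereas methods based on the kernel of the moment matrix stop at one per four.
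\end{abstract}

\section{Introduction}

A signal on the sphere is often modeled as a sum of Diracs with positive weights, of which only a low-resolution version is measured. Fiber orientations in diffusion MRI are a standard example \cite{tournier}. A basic question is how many Diracs can be recovered from a given number of noisy measurements.

Bendory and Eldar \cite{BE}, building on \cite{MC,BDF}, proved that a convex feasibility program is stable for positive signals on a grid in $\Sp^2$. Their bound depends on the density of the Diracs through the Rayleigh regularity of the support. Other results need no separation, but use a number of measurements that is quadratic in the number of Diracs \cite{DL,EBT}. Recent work gives error bounds for clustered sources \cite{DB} and Bayes risks for a fixed number of sources \cite{WLJC}. Prony's method on the sphere \cite{KMO} handles a number of Diracs proportional to the number $D$ of measurements. However, it reads the support from the kernel of a moment matrix of size about $D/4$, so it cannot go beyond $D/4$ Diracs.

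Each Dirac on $\Sp^2$ has three parameters, so the rate of innovation \cite{VMB} suggests that the limit is $D/3$. Two lines of work support this count. In algebraic geometry, generic symmetric tensors of subgeneric rank have unique decompositions, with few exceptions \cite{CC,COV}. This concerns exact data and gives no control of the noise as the degree grows. In compressed sensing, stable recovery is possible up to the information dimension \cite{WV,DJM}. Those results rest on a random measurement matrix, while the low-pass operator is fixed.

We prove that the parameter count is the threshold for random signals, in every dimension $d\ge 2$. Below $D/(d+1)$ Diracs, a constant signal-to-noise ratio suffices to locate almost all of them accurately, and this can be done in polynomial time. Above it, no constant signal-to-noise ratio suffices, provided the amplitude density has finite Fisher information. To our knowledge this is the first proof of bandwidth-independent stability up to the parameter count for low-pass data in two or more dimensions. The result differs from \cite{BE} in three further respects: the error is averaged over the spikes, we do not show that it is linear in the noise, and the recovery program is not convex.

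Several ideas are borrowed. Comparing tangent spaces is the classical route to generic uniqueness \cite{CC}, the use of multiplication operators comes from ESPRIT \cite{RK}, and counting dimensions by local traces goes back to Landau \cite{Landau}. The work here lies in making these arguments uniform in the bandwidth.

Section \ref{sec:model} sets up the problem and Section \ref{sec:main} states the results. They are proved in Sections \ref{sec:stab}--\ref{sec:conv}. Section \ref{sec:concl} concludes.

\section{Problem Formulation and Background}\label{sec:model}

Fix $d\ge2$ and write $b=d+1$. Let $\sigma$ be the uniform probability measure on $\Sp^d$. Let $V_N$ be the real space spanned by the spherical harmonics of degree at most $N$, and let $D=\dim V_N\sim 2N^d/d!$. We measure distance in units of the resolution,
\[
\rho(x,x'):=N\arccos(x\cdot x'),
\]
and all derivatives refer to this metric. We use the inner product $\langle p,q\rangle=D\int pq\,d\sigma$. The reproducing kernel $k_x\in V_N$, defined by $\langle p,k_x\rangle=p(x)$, then has norm one.

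The signal is
\begin{equation}\label{eq:signal}
f=\sum_{j=1}^M c_j\delta_{x_j}.
\end{equation}
The $x_j$ have law $\sigma$, the $c_j$ have a bounded density $\omega$ supported in $[1,c_{\max}]$, and all are independent. Limits are taken along a sequence of pairs $(N,M)$ with $N\to\infty$ and $M/D\to\lambda\in(0,\infty)$. We observe
\begin{equation}\label{eq:meas}
y=Ff+\eta,\qquad Ff:=\sum_{j=1}^M c_jk_{x_j}\in V_N .
\end{equation}
Up to normalization, $Ff$ is the list of harmonic coefficients of $f$ of degree at most $N$. Since $\EE\|Ff\|^2$ is of order $D$, the bound $\|\eta\|\le\delta\sqrt D$ means that the relative noise level is of order $\delta$.

\begin{defn}
Let $\mathcal P_M$ be the set of lists $g=(\hat c_j,\hat x_j)_{j\le M}$ with $\hat c_j\ge0$. We also write $g$ for the measure $\sum\hat c_j\delta_{\hat x_j}$. The \emph{mean error per spike} is
\[
\err(g,f):=\min_{\pi}\frac1M\sum_{j=1}^M\min\big\{1,\ \rho(x_j,\hat x_{\pi(j)})+|c_j-\hat c_{\pi(j)}|\big\},
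\]
where $\pi$ ranges over permutations.
\end{defn}

\begin{rem}
The theorem of \cite{BE} assumes that the support in $\Sp^2$ is a union of $r$ sets, each with separation $\nu r$ in the metric $\rho$, for a fixed constant $\nu$. Such a support has $O(N^2/r)$ points, so $r$ must stay bounded when $\lambda>0$. In \eqref{eq:signal}, the largest number of spikes in a resolution cell tends to infinity in probability. Hence, with probability tending to one, that hypothesis fails for every $r$.
\end{rem}

Constants $C,c>0$ may change from line to line. They may depend on $d,\lambda,\omega$ and on parameters that have been fixed, but never on $N$. We partition the sphere into $O(D)$ \emph{cells} $Q$ of diameter at most $1$, each containing a ball of radius $c$. If $n_Q$ counts the spikes in $Q$, then $\EE\sum_Qn_Q^3\le CD$. We use the following standard facts; see \cite{DX}.

\smallskip
\noindent\textbf{(F1)} \emph{Nikolskii, Bernstein and Marcinkiewicz--Zygmund inequalities.} For $p\in V_{2N}$ we have $\|p\|_\infty\le C\|p\|$, $\|\nabla p\|_\infty+\|\nabla^2p\|_\infty\le C\|p\|_\infty$, and
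\[
\sum_Q\ \sup_{\rho(x,Q)\le1}\big(|p|^2+|\nabla p|^2+|\nabla^2p|^2\big)(x)\le C\|p\|^2 .
\]
Dually, consider a linear combination of the vectors $k_x$ and their first two derivatives in $x$. If the absolute values of the coefficients attached to points near $Q$ sum to $w_Q$, then its norm is at most $C(\sum_Q w_Q^2)^{1/2}$.

\smallskip
\noindent\textbf{(F2)} \emph{Jackson kernel.} Fix $0<\beta<1/2$ and put $\ell=\lfloor\beta N\rfloor$. For each $z$ there is $B_z\in V_\ell$ with $0\le B_z\le1$, $B_z(z)=1$ and
\[
1-\rho(x,z)/2\le B_z(x)\le C(1+\rho(x,z))^{-d-2}.
\]
For each $a>0$ there is $c_a>0$ such that $B_z(x)\le1-c_a$ when $\rho(x,z)\ge a$. One may take $(\sin(k\theta/2)/(k\sin(\theta/2)))^{2d}$, where $\theta$ is the angle to $z$ and $k=\lfloor \ell/d\rfloor$.

\smallskip
Write $j_xp=(p(x),\nabla p(x))\in\R^b$, in any orthonormal frame. For a list $X=(x_1,\dots,x_M)$ define
\[
E_X:V_N\to\R^{bM},\qquad E_Xp=(j_{x_i}p)_{i\le M}.
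\]
Let $P_X$ be the orthogonal projection onto the range of $E_X^*$, and $P_X^\perp=I-P_X$. This range is the tangent space at $Ff$ to the set of measurements of $M$-sparse signals. By the product rule,
\begin{equation}\label{eq:mult}
E_X(\mu p)=\mu(X)E_Xp,
\end{equation}
where $\mu(X)$ is block diagonal. Its $i$th block is $\mu(x_i)I$ plus a matrix of square zero and norm $|\nabla\mu(x_i)|$.

\begin{lem}\label{lem:basic}
(a) Every measure $g\ge0$ satisfies $\sum_Qg(Q)^2\le C\|Fg\|^2$.

(b) If $q\in V_N$, $q(x)=1$ and $v\in\R^b$ is a unit vector, then there is $\mu\in V_\ell$ with $j_x(\mu q)=v$ and $\|\mu\|_\infty\le C\|q\|$.
\end{lem}

\begin{proof}
(a) Take $p=\sum_Q g(Q)B_{z_Q}$, with $z_Q$ the center of $Q$. Then $p\ge g(Q)/2$ on $Q$, and $\|p\|^2\le C\sum g(Q)^2$ by Cauchy--Schwarz and (F2). Now use $\frac12\sum g(Q)^2\le\langle p,Ff'\rangle$ with $f'=g$.

(b) The condition prescribes $j_x\mu$, with $|j_x\mu|\le C\|q\|$. Any value and gradient at $x$ can be realized, with comparable sup norm, by combining the constant $1$ with the functions $x'\mapsto\operatorname{Im}(x\cdot x'+\mathrm i\,e\cdot x')^\ell$, where $e$ runs over a tangent frame at $x$.
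\end{proof}

\section{Main Results}\label{sec:main}

Consider the feasibility problem
\begin{equation}\label{eq:feas}
\text{find } g\in\mathcal P_M\quad\text{subject to}\quad\|y-Fg\|\le\delta\sqrt D .
\end{equation}
It restricts the sign and the number of the atoms, but not their separation or size. Our main theorem says that all of its solutions are accurate.

\begin{thm}\label{thm:main}
Let $\lambda<1/(d+1)$ and $\varepsilon>0$. There is $\delta>0$ such that, for all large $N$, the following holds with probability at least $1-\varepsilon$ over the signal \eqref{eq:signal}. For every $\eta$ with $\|\eta\|\le\delta\sqrt D$, every solution $g$ of \eqref{eq:feas} satisfies
\[
\err(g,f)\le\varepsilon .
\]
\end{thm}

The noise may depend on $f$, and $\delta$ does not depend on $N$. Although \eqref{eq:feas} is not convex, the same accuracy can be reached efficiently.

\begin{thm}\label{thm:alg}
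Let $\lambda<1/(d+1)$ and $\varepsilon>0$. There are $\delta>0$ and a deterministic algorithm which, given $y$ and $M$, returns $g\in\mathcal P_M$ using $O(D^2)$ arithmetic operations and evaluations of spherical harmonics. For all large $N$, with probability at least $1-\varepsilon$, its output satisfies $\err(g,f)\le\varepsilon$ for every $\eta$ with $\|\eta\|\le\delta\sqrt D$. The constant in $O(D^2)$ depends on $d,\lambda,\omega$ and $\varepsilon$.
\end{thm}

The density $1/(d+1)$ cannot be improved.

\begin{thm}\label{thm:conv}
Let $\lambda>1/(d+1)$. Assume that $\omega$ is absolutely continuous on $\R$ and that $\int\omega'^2/\omega<\infty$. There is $a>0$ with the following property. For every $\delta>0$ and all large $N$, if $\eta=\delta\zeta$ with $\zeta$ an independent standard Gaussian vector in $V_N$, then every estimator $g(y)\in\mathcal P_M$ satisfies
\[
\EE\err(g(y),f)\ge a .
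\]
\end{thm}

The constant $a$ does not depend on $\delta$. Since $\|\zeta\|\le2\sqrt D$ with probability tending to one, the theorem also applies to bounded noise. This gives the threshold.

\begin{cor}
Let $\omega$ be as in Theorem \ref{thm:conv}, and let $\mathcal R(\lambda,\delta)$ be the upper limit, as $N\to\infty$, of the least expected error that an estimator can guarantee against all noise of norm at most $\delta\sqrt D$. Then $\lim_{\delta\downarrow0}\mathcal R(\lambda,\delta)$ is zero for $\lambda<1/(d+1)$ and positive for $\lambda>1/(d+1)$.
\end{cor}

\begin{rem}
The data determine the moment matrix $(p,q)\mapsto\int pq\,df$ on $V_{\lfloor N/2\rfloor}$, whose size is about $2^{-d}D$. For $\lambda>2^{-d}$ this matrix is almost surely nonsingular, so it has no kernel from which to read the support. Theorem \ref{thm:alg} raises the admissible density from $1/4$ to $1/3$ on $\Sp^2$, and by a factor $2^d/(d+1)$ in general.
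\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:stab}

We first show that $E_X$ is well conditioned in most directions. A counting argument then shows that any competitor has nearly the same tangent space as $f$. Finally, we show that this tangent space determines most of the spikes.

\subsection{Random supports are regular}

The following lemma, which holds for every $\lambda$, turns a lower bound on a trace into a lower bound at most points.

\begin{lem}\label{lem:spread}
Let $A_m=A(x_1,\dots,x_m)$, $0\le m\le M$, be self-adjoint operators on $V_N$ that are symmetric in the points and equivariant under rotations. Assume that $0\preceq A_m\preceq A_{m-1}\preceq I$ and that $A_{m-1}-A_m$ has rank at most $b$. Put
\[
u_m(x)=\langle A_mk_x,k_x\rangle,\qquad \varphi_m=\EE\tr A_m/D,\qquad \Delta_m=D(\varphi_{m-1}-\varphi_m)\in[0,b].
\]
If $m\ge1$, $\varphi_m>0$, $1\le R\le N$, $L>0$, and $x$ is an independent uniform point, then
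\[
\PP\big(u_m(x)<e^{-L}\big)\le\frac{C\Delta_m}{\varphi_m^2R^d}+\frac{C\big(R+\log(2/\varphi_m)\big)}{L}.
\]
\end{lem}

\begin{proof}
Fix a cap $\mathbb B$ of radius $R$, and let $U=D\int_{\mathbb B}u_m\,d\sigma$. Since $D\int u_m\,d\sigma=\tr A_m$, rotation invariance gives $\EE U=D\sigma(\mathbb B)\varphi_m$. Deleting one point raises $U$ by an amount in $[0,b]$ whose mean is $\sigma(\mathbb B)\Delta_m$. The Efron--Stein inequality \cite{BLM} therefore gives
\[
\operatorname{Var}U\le bM\sigma(\mathbb B)\Delta_m .
\]
As $D\sigma(\mathbb B)\ge cR^d$, Chebyshev's inequality shows that, except with probability $C\Delta_m/(\varphi_m^2R^d)$, some $z\in\mathbb B$ has $u_m(z)\ge\varphi_m/2$.

Suppose that such a $z$ exists. The function $u_m$ is a polynomial of degree at most $2N$ with values in $[0,1]$. On a great circle through $z$, parametrized by arclength $w$ from $z$, it extends to an entire function with $|u_m(w)|\le e^{2|\operatorname{Im}w|}$. Thus $v=16R-\log|u_m|$ is nonnegative and superharmonic on the disc $|w|<8R$.

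The mean of such a function over $[0,2R]$ is at most $Cv(0)$. Indeed, by the Riesz decomposition it suffices to check this for positive harmonic functions and for Green functions of the disc. Harnack's inequality covers the former, and also the latter when the pole has modulus at least $4R$. For the other poles, the Green function is at least $\log2$ at the origin and has bounded mean on $[0,2R]$.

Integrating in polar coordinates about $z$, we find that the mean of $\log(1/u_m)$ over $\mathbb B$ is at most $C(R+\log(2/\varphi_m))$. Markov's inequality finishes the proof, because by rotation invariance we may take $x$ uniform in $\mathbb B$.
\end{proof}

For the rest of this section, fix $\beta$ with $b\lambda<(1-2\beta)^d$, and put $n=N-\ell$. Call an index $i$ \emph{$K$-regular} if for every $v\in\R^b$ there is $q\in V_n$ with
\[
j_{x_i}q=v,\qquad j_{x_{i'}}q=0\ \ (i'\ne i),\qquad \|q\|\le K|v| .
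\]

\begin{lem}\label{lem:reg}
For every $\gamma>0$ there is $K$ such that, for all large $N$, each index is $K$-regular with probability at least $1-\gamma$.
\end{lem}

\begin{proof}
Let $A_m$ be the projection onto $\{q\in V_{N-2\ell}:j_{x_i}q=0\text{ for }i\le m\}$. Counting dimensions gives $\varphi_{M-1}\ge c>0$. Choose first $R$ and then $L$ large in Lemma \ref{lem:spread}. Then $u:=u_{M-1}(x_M)\ge e^{-L}$ with probability at least $1-\gamma$. The polynomial $q=A_{M-1}k_{x_M}/u$ has $q(x_M)=1$ and $\|q\|=u^{-1/2}$, and it vanishes with its gradient at the other points. By Lemma \ref{lem:basic}(b), the index $M$ is $Ce^{L}$-regular. The other indices follow by symmetry.
\end{proof}

Fix $\varepsilon\in(0,1)$. By Markov's inequality there are constants $K_h$ and integers $N_1<N_2<\cdots$ such that, for $N\ge N_h$, with probability at least $1-\varepsilon2^{-h-2}$ at most $M/h$ indices fail to be $K_h$-regular. Let $\mathcal G_N$ be the set of supports $X$ that have this property for all $h$ with $N_h\le N$, and that also satisfy $\sum n_Q^2\le C_\varepsilon D$. For a suitable $C_\varepsilon$,
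\begin{equation}\label{eq:good}
\PP(X\in\mathcal G_N)\ge1-\varepsilon/2 .
\end{equation}

It is convenient to compute modulo small rank and small norm, as in the measure topology of \cite{FK}. Let $s_\gamma(A)$ be the $\lceil\gamma D\rceil$th largest singular value of $A$, taken to be zero if there is none. Call a sequence of operators \emph{tight} if $s_\gamma=O(1)$ for every $\gamma>0$, and \emph{negligible} if $s_\gamma\to0$ for every $\gamma>0$. Write $A\approx B$ if $A-B$ is negligible. The Ky Fan inequalities read
\[
s_{\gamma+\gamma'}(A+B)\le s_\gamma(A)+s_{\gamma'}(B),\qquad s_{\gamma+\gamma'}(AB)\le s_\gamma(A)s_{\gamma'}(B).
\]
They show that sums and products of tight sequences are tight, and that $\approx$ is preserved by addition and by multiplication by a tight sequence. Rank $o(D)$ implies negligible, and $\|A\|_\HS^2=O(D)$ implies tight. In particular $E_X$ is tight. A negligible sequence with bounded norm and rank $O(D)$ has $\|A\|_\HS^2=o(D)$.

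For $X\in\mathcal G_N$, let $h(N)$ be the largest $h$ with $N_h\le N$. Define $\Lambda:\R^{bM}\to V_n$ blockwise. On the block of a $K_{h(N)}$-regular index, it sends $v$ to the polynomial $q$ of least norm in the definition of regularity. On the other blocks it is zero. For each fixed $h$, the $K_h$-regular blocks contribute at most $bMK_h^2$ to $\|\Lambda\|_\HS^2$, and the remaining blocks have total rank at most $bM/h$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda\text{ is tight},\qquad \operatorname{rank}(I-E_X\Lambda)=o(D),
\end{equation}
uniformly over $\mathcal G_N$. Restricting $\Lambda$ to a subspace of small codimension on which it is bounded and $E_X\Lambda=I$, we obtain the following. For each $\theta>0$ there is $\kappa\in(0,1)$ such that, for all large $N$ and all $X\in\mathcal G_N$,
\begin{equation}\label{eq:sv}
E_X\text{ has at least }bM-\theta D\text{ singular values}\ \ge\kappa .
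\end{equation}

\subsection{A competitor has the same tangent space}

\begin{prop}\label{prop:tangent}
For every $\gamma\in(0,1)$ there is $r\in(0,\gamma)$ such that, for all large $N$, the following holds outside an event of probability at most $e^{-D}$. If $X\in\mathcal G_N$, $g\in\mathcal P_M$ and $\|F(g-f)\|\le r^2\sqrt D$, then there is a list $Y$ of $M$ points, each within distance $r$ of the corresponding location of $g$, such that
\[
s_{2\gamma}(E_XP_Y^\perp)\le2\gamma .
\]
\end{prop}

\begin{proof}
Constants in this proof do not depend on $r$. A \emph{signal} means a list with amplitudes in $[1,c_{\max}]$. We give signals the metric $\min_\pi\max_j\big(\rho(x_j,x'_{\pi(j)})+|c_j-c'_{\pi(j)}|\big)$.

\emph{Step 1: linearization.} Let $f_0$ be a signal with support $X_0\in\mathcal G_N$. After reordering, a signal $f$ within distance $t\le1$ of $f_0$ has coordinates
\[
v_j=\big(c_j-c_{0j},\ c_{0j}\exp_{x_{0j}}^{-1}x_j\big),\qquad \|v\|_\infty\le Ct .
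\]
Taylor's formula and (F1) give
\begin{equation}\label{eq:lin}
\|Ff-Ff_0-E_{X_0}^*v\|\le Ct^2\sqrt D .
\end{equation}
The probability that the random signal has coordinates in a set $\Omega$, for some ordering, is at most $M!\,(C/D)^M\operatorname{vol}\Omega\le C^D\operatorname{vol}\Omega$.

Suppose that $T:\R^{bM}\to V_N$ has $k$ singular values at least $\kappa$, where $\kappa\le1$. For any $w\in V_N$, consider
\[
\Omega=\{v:\|v\|_\infty\le Ct,\ \|Tv-w\|\le Ct^2\sqrt D\}.
\]
The $t^2$-neighborhood of $\Omega$ in $\ell_\infty$ lies in the product of a $k$-dimensional Euclidean ball of radius $Ct^2\sqrt D/\kappa$ and a $(bM-k)$-dimensional ball of radius $Ct\sqrt D$. Its volume is therefore at most
\begin{equation}\label{eq:vol}
C^D\kappa^{-k}t^{bM+k}.
\end{equation}

\emph{Step 2: few regular signals fit any given data.} For $w\in V_N$ let $\mathcal L(w)$ be the set of signals $f$ with support in $\mathcal G_N$ and $\|Ff-w\|\le C_0r\sqrt D$. Here $C_0$ is the constant obtained in Step 3. We claim that for each $\theta>0$ and large $N$, the set $\mathcal L(w)$ is covered by at most
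\begin{equation}\label{eq:list}
C_\theta^D\,r^{-\theta D}
\end{equation}
balls of radius $r$ with centers in $\mathcal L(w)$.

Choose $J$ with $2^{-J}\le\theta/2$, and put $t_i=r^{2^{i-J}}$. Thus $t_{i+1}=t_i^2$ and $t_J=r$. Counting multisets of size $M$ drawn from $O(Dt_0^{-b})$ small boxes, we see that $(C/t_0)^{bM}\le C^Dr^{-\theta D/2}$ balls of radius $t_0$ suffice. Now take a ball of radius $t_i$, $i<J$, with center $f_0\in\mathcal L(w)$. By \eqref{eq:lin} and $r\le t_i^2$, the elements of $\mathcal L(w)$ in this ball satisfy $\|E_{X_0}^*v\|\le Ct_i^2\sqrt D$. Apply \eqref{eq:sv} with $\theta/2$, and then \eqref{eq:vol}. Comparing volumes, a $t_{i+1}$-separated set of such elements has size at most $C_\theta^Dt_i^{-\theta D/2}$. Since $\prod_{i<J}t_i\ge r$, the claim follows.

\emph{Step 3: a net of competitors.} Let $f$ and $g$ be as in the statement. Then $\|Fg\|\le C\sqrt D$. By Lemma \ref{lem:basic}(a), $\sum g(Q)^2\le CD$, so the total mass of $g$ is at most $CD$.

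Move each location of $g$ to the nearest point of a fixed $r$-net of size $O(Dr^{-d})$. This gives a list $Y$ and a measure $g'$. Taylor's formula and (F1) give
\[
\|F(g-g')\|\le Cr\sqrt D,\qquad \|P_Y^\perp Fg\|\le Cr^2\sqrt D .
\]
Next round the amplitudes of $g'$ to adjacent multiples of $r$, independently and without bias. Since $\|k_x\|=1$, some outcome $g''$ satisfies $\|F(g'-g'')\|\le r\sqrt M$. Consequently, for a constant $C_0$,
\begin{equation}\label{eq:net}
f\in\mathcal L(Fg''),\qquad \|P_Y^\perp Ff\|\le Cr^2\sqrt D .
\end{equation}
Up to reordering, there are at most $(C/r)^{dM}$ lists $Y$. For each, there are at most $(C/r)^M$ amplitude vectors, because the total mass is $O(D)$. So there are at most $(C/r)^{bM}$ pairs $(Y,g'')$.

\emph{Step 4: union bound.} For each pair $(Y,g'')$ fix a cover of $\mathcal L(Fg'')$ as in \eqref{eq:list}, with $\theta=\gamma/2$. Call a ball of this cover \emph{transversal} if its center $f_0$ satisfies $s_\gamma(E_{X_0}P_Y^\perp)\ge\gamma$. Apply \eqref{eq:lin} and \eqref{eq:vol} with $T=P_Y^\perp E_{X_0}^*$ and $t=r$. The probability that $f$ lies in a given transversal ball and satisfies the second condition in \eqref{eq:net} is at most $C_\gamma^Dr^{bM+\gamma D}$. Summing over all pairs and all transversal balls gives at most
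\[
(C/r)^{bM}\cdot C_\gamma^Dr^{-\gamma D/2}\cdot C_\gamma^Dr^{bM+\gamma D}\le\big(C'_\gamma\, r^{\gamma/2}\big)^D .
\]
This is at most $e^{-D}$ when $r$ is small.

Outside this event, $f$ lies in a ball with $s_\gamma(E_{X_0}P_Y^\perp)<\gamma$. With matched orderings and parallel frames, $\|E_X-E_{X_0}\|_\HS\le Cr\sqrt D$. Hence $s_\gamma(E_X-E_{X_0})\le Cr/\sqrt\gamma\le\gamma$ for small $r$, and the proposition follows.
\end{proof}

\subsection{The tangent space determines the signal}

\begin{prop}\label{prop:det}
Along a sequence with $N\to\infty$, let $f$ be a signal with support $X\in\mathcal G_N$, and let $g\in\mathcal P_M$ satisfy $\|F(g-f)\|=o(\sqrt D)$. Let $Y$ be a list of $M$ points within distance $o(1)$ of the locations of $g$. If $E_XP_Y^\perp\approx0$, then $\err(g,f)\to0$.
\end{prop}

\begin{proof}
Write $E=E_X$.

\emph{Step 1: reversing the inclusion.} By \eqref{eq:Lambda}, $E(I-\Lambda E)$ has rank $o(D)$. Since $E$ and $P_X$ have the same kernel,
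\begin{equation}\label{eq:rank}
\operatorname{rank}P_X(I-\Lambda E)=o(D).
\end{equation}
Thus $P_XP_Y^\perp\approx P_X\Lambda EP_Y^\perp\approx0$, and $\|P_XP_Y^\perp\|_\HS^2=o(D)$. Moreover $\tr P_Y\le bM$, while $\tr P_X\ge bM-o(D)$ by \eqref{eq:Lambda}. Therefore
\begin{equation}\label{eq:reverse}
\|P_YP_X^\perp\|_\HS^2=\|P_XP_Y^\perp\|_\HS^2+\tr P_Y-\tr P_X=o(D).
\end{equation}

\emph{Step 2: the mass of $g$ lies near $X$.} Fix $a>0$ and a large constant $R$. Among the points of $Y$ at distance at least $a$ from $X$, choose a maximal $R$-separated subset $Z$. We show that $|Z|=o(D)$.

Let $E_Z^0:V_N\to\R^Z$ be evaluation of values only. By (F1) it has bounded norm, and $E_Z^0=E_Z^0P_Y$. So $E_Z^0P_X^\perp\approx0$ by \eqref{eq:reverse}. Put $S=E_Z^0\Lambda$, which is tight. Together with \eqref{eq:rank}, this gives
\begin{equation}\label{eq:SE}
E_Z^0-SE=E_Z^0(P_X+P_X^\perp)(I-\Lambda E)\approx0 .
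\end{equation}

Let $\mu=\sum_{z\in Z}B_z\in V_\ell$. If $R$ is large in terms of $a$, then (F2) gives
\[
0\le\mu\le2,\qquad \mu\ge1\text{ on }Z,\qquad \mu\le1-c_a/2\text{ on }X .
\]
Let $T_\mu:V_n\to V_N$ be multiplication by $\mu$, and let $\mu_Z$ be the diagonal matrix of the values of $\mu$ on $Z$. Using \eqref{eq:SE}, \eqref{eq:mult} and \eqref{eq:Lambda} in turn,
\[
\mu_ZS=E_Z^0T_\mu\Lambda\approx SET_\mu\Lambda=S\mu(X)E\Lambda\approx S\mu(X).
\]
Iterating, $S\approx\mu_Z^{-k}S\mu(X)^k$ for every fixed $k$. We have $\|\mu_Z^{-1}\|\le1$, and the form of the blocks of $\mu(X)$ gives $\|\mu(X)^k\|\le Ck(1-c_a/2)^{k-1}$. Hence
\[
\limsup_N s_{2\gamma}(S)\le Ck(1-c_a/2)^{k-1}\limsup_N s_\gamma(S).
\]
Letting $k\to\infty$ shows that $S\approx0$, and then $E_Z^0\approx0$ by \eqref{eq:SE}. It follows that $|Z|=\|E_Z^0\|_\HS^2=o(D)$.

By the maximality of $Z$, the locations of $g$ at distance more than $2a$ from $X$ occupy $o(D)$ cells. Since $\sum g(Q)^2\le CD$, their total mass is $o(D)$ by Cauchy--Schwarz. This holds for every $a>0$. So there is a sequence $a_N\to0$ such that the mass of $g$ at distance more than $a_N$ from $X$ is $o(D)$.

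\emph{Step 3: amplitudes.} Assign each entry of $g$ within distance $a_N$ of $X$ to a nearest $x_i$, and let $c_i'$ be the mass assigned to $x_i$. For any sequence $p\in V_N$ with $\|p\|_\infty=O(1)$, Bernstein's inequality gives
\begin{equation}\label{eq:test}
\sum_i(c_i'-c_i)p(x_i)=\langle p,F(g-f)\rangle+o(D)=o(D).
\end{equation}

Fix $h$, and let $\mathcal I$ be the set of $K_h$-regular indices. For $i\in\mathcal I$ take $q_i\in V_n$ with $\|q_i\|\le K_h$, equal to $1$ at $x_i$ and to $0$ at the other points. By (F1), the $q_i$ are uniformly bounded and Lipschitz, so the points $x_i$, $i\in\mathcal I$, are $c/K_h$-separated. Therefore
\[
p=\sum_{i\in\mathcal I}\operatorname{sign}(c_i'-c_i)\,q_iB_{x_i}\in V_N
\]
has bounded sup norm, and \eqref{eq:test} gives $\sum_{i\in\mathcal I}|c_i'-c_i|=o(D)$.

As $h$ is arbitrary, $c_i'=c_i+o(1)$ for all but $o(M)$ indices. Each of these indices receives at least one entry of $g$, since $c_i\ge1$. There are only $M$ entries, so all but $o(M)$ indices receive exactly one. Matching these indices to their entries gives $\err(g,f)\to0$.
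\end{proof}

We can now prove Theorem \ref{thm:main}. Suppose that it fails for $\varepsilon$. For $\gamma=1/2,1/3,\dots$, take $r$ from Proposition \ref{prop:tangent} and put $\delta=r^2/2$. For arbitrarily large $N$, with probability greater than $\varepsilon$, some $g\in\mathcal P_M$ has $\|F(g-f)\|\le r^2\sqrt D$ and $\err(g,f)>\varepsilon$. By \eqref{eq:good}, we can choose such an $f$ with $X\in\mathcal G_N$ and outside the exceptional event of Proposition \ref{prop:tangent}. As $\gamma\to0$, these choices form a sequence that contradicts Proposition \ref{prop:det}. \qed

\section{Proof of Theorem \ref{thm:alg}}

We minimize a smoothed residual block by block, in the manner of geometric approximation schemes \cite{HM}. Keep $\beta$ and $n$ from Section \ref{sec:stab}. Let $\psi$ be smooth, with $0\le\psi\le1$, $\psi=1$ on $[0,1-\beta/2]$ and $\psi=0$ on $[1,\infty)$. Let $H$ multiply the harmonics of degree $l$ by $\psi(l/N)$. The kernel $\mathcal K(x,x')=\langle Hk_x,k_{x'}\rangle$ satisfies $|\mathcal K|\le C(1+\rho)^{-d-2}$ \cite[Sec.~2.6]{DX}. Put
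\[
\Phi(g)=\langle H(Fg-y),Fg-y\rangle=\iint\mathcal K\,dg\,dg-2\int Hy\,dg+\langle Hy,y\rangle .
\]

Fix a large integer $A$ and a $(1/A)$-net of bounded size in each cell. Let $\mathcal C$ consist of the measures with at most $M$ atoms in total and at most $A$ in each cell, located on these nets, whose amplitudes are multiples of $1/A$ in $[0,c_{\max}]$. Delete from $f$ all spikes in cells with $n_Q>A$, and round the rest. This gives $g_0\in\mathcal C$ with
\begin{equation}\label{eq:g0}
\EE\|F(g_0-f)\|^2\le C\,\EE\sum_Q n_Q^2\big(A^{-2}+\mathbf 1_{n_Q>A}\big)\le CD/A .
\end{equation}

Group the cells into blocks according to the nearest point of a maximal $R$-separated set. A fraction $O(R^{-1/2})$ of the cells lie within distance $\sqrt R$ of another block. Define $\tilde\Phi$ by dropping from the double integral all pairs of points in different blocks. The decay of $\mathcal K$ gives
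\[
|\Phi(g)-\tilde\Phi(g)|\le CA^2R^{-1/2}D\qquad\text{for all }g\in\mathcal C .
\]

The algorithm returns a minimizer $g$ of $\tilde\Phi$ over $\mathcal C$, padded with zero amplitudes. Up to a constant, $\tilde\Phi$ is a sum over blocks, and each block has a bounded number of configurations. Exhaustive search finds the best configuration in each block for each number of atoms. Dynamic programming over the blocks then enforces the total budget $M$ in $O(D^2)$ operations. The $O(D)$ required values of $Hy$ and $\mathcal K$ also cost $O(D^2)$.

Let $\Pi_n$ be the projection onto $V_n$. Since $\Pi_n\preceq H\preceq I$,
\[
\|\Pi_n(Fg-y)\|^2\le\Phi(g)\le\|Fg_0-y\|^2+CA^2R^{-1/2}D .
\]
Given $\delta'>0$, choose $A$ large, then $R$ large, then $\delta$ small. By \eqref{eq:g0} and Markov's inequality, with probability at least $1-\varepsilon/2$ we have $\|\Pi_nF(g-f)\|\le\delta'\sqrt D$ for every admissible $\eta$.

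Finally, $M/\dim V_n\to\lambda/(1-\beta)^d<1/b$, and replacing $N$ by $n$ changes norms and distances by bounded factors. Theorem \ref{thm:main} at degree $n$ therefore completes the proof, once $\delta'$ is small enough. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{sec:conv}

We show that $y$ carries too little information about a coarse version of the signal. Throughout this section $b\lambda>1$. Let $G=E_X^*E_X$, acting on $V_N$, and put
\[
\nu(t)=\frac1D\,\EE\tr\big[t(t+G)^{-1}\big]\le1 .
\]

\begin{lem}\label{lem:sample}
There is $C$ such that $\limsup_N\nu(t)\le C\log^{-d}(1/t)$ for every $t\in(0,1/2]$.
\end{lem}

\begin{proof}
We may assume that $t$ is small. Choose $\beta,\varepsilon_0>0$ so that $D':=\dim V_{N+\ell}\le(1-3\varepsilon_0)bM$ for large $N$. Let $G_m$ and $G_m'$ be the operators $\sum_{i\le m}j_{x_i}^*j_{x_i}$ on $V_N$ and on $V_{N+\ell}$, respectively. We use the notation of Lemma \ref{lem:spread} with $A_m=t(t+G_m)^{-1}$, so that $\varphi_M=\nu(t)$.

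Let $x=x_{m+1}$, $u=u_m(x)$ and $q=A_mk_x/u$. Then $q(x)=1$ and $\langle(t+G_m)q,q\rangle=t/u$, so $\|q\|^2\le1/u$. By Lemma \ref{lem:basic}(b) and \eqref{eq:mult}, every unit vector in $\R^b$ equals $j_xp$ for some $p\in V_{N+\ell}$ with $\langle(t+G'_m)p,p\rangle\le Ct/u^2$. By Cauchy--Schwarz,
\[
\Gamma_m:=j_x(t+G_m')^{-1}j_x^*\succeq(cu^2/t)I .
\]
On the other hand, telescoping determinants and using $\tr G_M'\le CM$ gives
\[
\sum_{m<M}\log\det(I+\Gamma_m)=\log\det(I+G_M'/t)\le D'\log(C/t).
\]
All terms are nonnegative, and each $m$ with $u_m(x_{m+1})\ge t^{\varepsilon_0/2}$ contributes at least $b\log(ct^{\varepsilon_0-1})$. For small $t$, at least $\varepsilon_0M$ indices $m<M$ must therefore have $u_m(x_{m+1})<t^{\varepsilon_0/2}$. The index $m=0$ is not among them.

We may assume that $\varphi_M\ge\log^{-d}(1/t)$. Apply Lemma \ref{lem:spread} with $L=(\varepsilon_0/2)\log(1/t)$ and $R=c_1L$. If the constant $c_1$ and then $t$ are small, its second term is at most $\varepsilon_0/2$. Summing over $m$,
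\[
\frac{\varepsilon_0M}{2}\le\frac{CD}{R^d}\sum_{m=1}^{M-1}\frac{\varphi_{m-1}-\varphi_m}{\varphi_m^2}\le\frac{2CD}{R^d\varphi_M}.
\]
In the last step we used $\varphi_{m-1}\le\varphi_m+b/D\le2\varphi_m$ for large $N$, and telescoped $1/\varphi_m-1/\varphi_{m-1}$. This proves the lemma.
\end{proof}

Fix $a\in(0,1)$. Until the last paragraph of this section, constants do not depend on $a$ or $\delta$. Define a perturbed list $z=(\xi_j,w_j)_{j\le M}$, with independent perturbations. Here $\xi_j$ is $c_j$ plus centered Gaussian noise of variance $a^2$. The point $w_j$ has density proportional to $\cos^2(\pi\rho(w,x_j)/2a)$ on the cap $\rho(w,x_j)\le a$. Then $\EE\err(z,f)\le2a$, where $\err$ is extended to real amplitudes.

Given $z$, the spikes are independent. The score of each spike, that is, the gradient of its conditional log-density, has second moment at most $C/a^2$. This is where the assumption on $\omega$ is used.

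\begin{lem}\label{lem:info}
For every $\delta>0$ and all large $N$, the mutual information satisfies
\[
I(z;y)\le D\log(1/a)+CD .
\]
\end{lem}

\begin{proof}
Write $y_\tau=Ff+\tau\zeta$. By data processing we may assume that $\delta\le a$. Let $\mathcal J(\tau)$ be the expected Fisher information of $y_\tau$ given $z$. We claim that for every $t\in(0,1]$,
\begin{equation}\label{eq:fisher}
\mathcal J(\tau)\le CD\Big(\frac{\nu(t)}{\tau^2}+\frac1{ta^2}+\frac1{t^4}\Big).
\end{equation}
It suffices to find a random vector $\Xi$, with $\EE\|\Xi\|^2$ bounded by the right side, such that
\[
\EE\operatorname{div}_y\Psi(y_\tau,z)=\EE\langle\Psi(y_\tau,z),\Xi\rangle
\]
for all smooth compactly supported vector fields $\Psi$. Indeed, the conditional score of $y_\tau$ is then $-\EE[\Xi\mid y_\tau,z]$. We integrate by parts, as in the van Trees inequality \cite{GL}.

Put $\mathcal T=(t+G)^{-1}$ and split the identity as $I=t\mathcal T+G\mathcal T$. Gaussian integration by parts shows that the first summand contributes $t\mathcal T\zeta/\tau$ to $\Xi$. This has second moment at most $D\nu(t)/\tau^2$.

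For the second summand, let $e_1,\dots,e_{bM}$ be the columns of $E_X^*$. Then $e_i=\partial_i(Ff)$, where $\partial_i$ is either the derivative in an amplitude $c_j$, or $c_j^{-1}$ times a derivative in the location $x_j$. Given $z$, each $x_j$ lies in a small cap, on which we choose a smooth frame with bounded derivatives. By the chain rule,
\[
\tr\big(\nabla_y\Psi\,G\mathcal T\big)=\sum_i\big\langle\partial_i[\Psi(y_\tau,z)],\ \mathcal Te_i\big\rangle .
\]
Integrating by parts under the conditional law of the spikes gives the contribution
\[
-\mathcal TE_X^*\mathbf s-\sum_i\mathcal T\partial_ie_i+\sum_i\mathcal T(\partial_iG)\mathcal Te_i .
\]
Here $\mathbf s_i$ is the score along $\partial_i$ plus the bounded divergence of $\partial_i$. Since $\|\mathcal TE_X^*\|\le t^{-1/2}$, the first term has second moment at most $CD/(ta^2)$.

Each $\partial_iG$ is a sum of boundedly many rank-one operators, formed from $k_x$ and its first two derivatives at a single spike. The last two terms are thus $\mathcal T$ applied to a combination of such vectors, with coefficients $O(1/t)$ at each spike. By (F1), their second moment is at most $Ct^{-4}\EE\sum n_Q^2\le CDt^{-4}$. This proves \eqref{eq:fisher}.

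Let $\mathsf h$ denote differential entropy. By de Bruijn's identity \cite{CT},
\[
\mathsf h(y_\delta\mid z)=\mathsf h(y_a\mid z)-\int_\delta^a\tau\mathcal J(\tau)\,d\tau,\qquad \mathsf h(y_a\mid z)\ge \mathsf h(a\zeta)\ge D\log a .
\]
Use \eqref{eq:fisher} with $t=\frac12(\tau/a)^{1/4}$. Lemma \ref{lem:sample} and the reverse Fatou lemma on $[\delta,a]$ give
\[
\limsup_N\frac1D\int_\delta^a\tau\mathcal J(\tau)\,d\tau\le C+C\int_0^{1/2}\frac{dt}{t\log^d(1/t)} .
\]
The last integral is finite because $d\ge2$. Thus $\mathsf h(y\mid z)\ge D\log a-CD$. Finally, $\EE\|y\|^2\le CD$ implies $\mathsf h(y)\le CD$.
\end{proof}

We next bound the chance of guessing $z$ without data. Fix a list $g$ and a number $A>3$. The entries of $z$ are independent, with bounded density relative to $dc\times\sigma$. Let $\Delta$ be the sum of the location and amplitude differences between one entry of $z$ and a fixed entry of $g$. Then
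\[
\EE\big[e^{-\Delta/a}\mathbf 1_{\Delta<1}\big]\le Ca^b/D .
\]
In a matching, each entry of $z$ either costs $1$ or is assigned to one of the $M$ entries of $g$ at cost $\Delta<1$. The exponential Markov inequality, summed over these choices, gives
\begin{equation}\label{eq:ball}
\PP\big(\err(g,z)\le Aa\big)\le e^{AM}\big(CMa^b/D+e^{-1/a}\big)^M\le(Ce^Aa^b)^M .
\end{equation}

Suppose that an estimator has $\EE\err(g(y),f)<a$ for arbitrarily large $N$. By the triangle inequality and Markov's inequality, $\err(g(y),z)\le Aa$ with probability at least $1-3/A$. If $y$ and $z$ were independent, the probability of this event would obey \eqref{eq:ball}. Data processing for relative entropy gives
\[
I(z;y)\ge(1-3/A)\,M\big(b\log(1/a)-A-C\big)-\log2 .
\]
Choose $A$ with $(1-3/A)b\lambda>1$. For a sufficiently small $a$, depending only on $d,\lambda,\omega$, this contradicts Lemma \ref{lem:info}. \qed

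\section{Conclusion}\label{sec:concl}

For positive Diracs with independent uniform locations on $\Sp^d$, $d\ge2$, and random amplitudes as above, the threshold for recovering most spikes at a constant signal-to-noise ratio is one spike per $d+1$ measurements. Below the threshold, every sparse positive fit is accurate, and an accurate estimate can be found in polynomial time.

Several questions remain. We have not treated the critical density, and we give no explicit dependence of $\delta$ on $\varepsilon$. The algorithm uses exhaustive search in each block, so its constant is very large and we make no claim of practical efficiency. Finally, our proof uses the bound on the number of atoms. The density at which the convex program of \cite{BE}, which imposes only positivity, stops recovering random signals is not determined here.

\end{document}
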